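\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Morse index and number of equilibria of particles in one dimensional interaction beyond the jellium model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge2$ particles with arbitrary positive masses on the line, confined by a potential $Q$ and repelling through $-|x-y|^k$ with $1<k<2$. In this range the energy is not convex on ordered configurations. We prove that if $Q$ is a polynomial of degree $2p$ with positive leading coefficient, every collision-free equilibrium has Morse index at most $p-1$, whatever $n$. If $1/Q''$ is convex on each interval where $Q''>0$, there is at most one local minimizer for each ordering and each distribution of the particles among these intervals, as in the Heine--Stieltjes theorem. It follows that a double-well quartic potential has at most $2n+1$ collision-free equilibria per ordering. These three bounds are sharp. For $Q(x)=|x|^\beta$ with $\beta>2$ and equal masses, the number of local minimizers up to relabelling is of order $n$. For large $n$ the ground state is then unique if $n$ is even, and there are exactly two if $n$ is odd.
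\end{abstract}

\section{Introduction}

A Riesz gas on the line consists of $n$ particles, held by a potential $Q$, which repel each other through a power of their distance. With masses $m_1,\dots,m_n>0$, its energy is
\begin{equation}\label{E}
E(x_1,\dots,x_n)=\sum_{i}m_iQ(x_i)-\sum_{i\ne j}m_im_jV(x_i-x_j),
\end{equation}
where $V(x)={\rm sign}(k)|x|^k$ and $k<2$. The limit $k\to0$ gives the log-gas, and $k=1$ gives the jellium model. For $k\le1$ the function $-V$ is convex on $(0,\infty)$. If $Q$ is strictly convex, so is $E$ on ordered configurations, and it has at most one critical point there. Convexity of this kind explains Moulton's theorem on collinear central configurations \cite{Mo} and the uniqueness theorem of Carrillo, Chipot and Huang \cite[Theorem 3.3]{CCH}. It also gives the Heine--Stieltjes theorem \cite[\S6.8]{Sz}: $n$ logarithmic charges placed between $p+1$ fixed repelling charges have exactly one equilibrium for each of the $\binom{n+p-1}{p-1}$ ways of distributing them among the $p$ intervals.

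For $1<k<2$ the equilibrium measure is still unique. It was computed for $Q(x)=x^2$ in \cite{Ag} and studied in the presence of a wall in \cite{Ke}. Bouali \cite{Bo} includes this range for general $Q$, in particular for the potentials $|x|^\beta$, and shows that minimizers of the discrete energy converge to the equilibrium measure. But every pair term of \eqref{E} is now concave, with infinite curvature at a collision, and the convexity argument is lost. The closest earlier result that we know for finite $n$ is due to Albouy and Fu \cite[Theorem 3.9]{AF}: three particles in a quadratic potential have one equilibrium per ordering. We ask what happens in other potentials. {\it How unstable can an equilibrium be, and how many equilibria are there?}

Throughout, $1<k<2$ and $n\ge2$. The ordering $x_1\le\dots\le x_n$ is fixed, which for equal masses means that we count up to relabelling. An equilibrium on $\R$ is a critical point of $E$ with distinct coordinates. A {\it well} is a maximal open interval on which $Q''>0$.

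Our first result (Theorem \ref{count}) is an analogue of the uniqueness part of the Heine--Stieltjes theorem. If $1/Q''$ is convex on each well, a local minimizer is determined by the number of particles in each well. Hard walls and more general repulsions are allowed. In particular, let $Q$ be a polynomial of degree $2p$ with positive leading coefficient such that $Q''$ has only real zeros. Then $E$ has at most
\[
\binom{n+p-1}{p-1}
\]
local minimizers, and this number can be attained. The reason is that, although $E$ is not convex, the set where its Hessian is nonnegative is convex once the occupation numbers are fixed.

The second result (Theorem \ref{index}) concerns all equilibria, stable or not. For every polynomial $Q$ of degree $2p$ with positive leading coefficient, every $n$ and all masses,
\[
\text{Morse index}+\text{nullity}\le p-1 .
\]
The bound is attained for each $n\ge p-1$. For $Q(x)=|x|^\beta$, $\beta>2$, the bound is $1$. For real analytic $Q$ there is a bound independent of $n$, provided that the total mass is fixed and the particles lie in a fixed compact interval. When $p=1$ the first two results leave room for a single equilibrium, as in the convex range; our concern is $p\ge2$.

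The third result (Theorem \ref{all}) combines them. A quartic $Q$ with positive leading coefficient and two wells has at most $2n+1$ equilibria in all, and this is sharp. For $Q(x)=|x|^\beta$, $\beta>2$, there are at most $2n-3$.

The last result (Theorem \ref{ullman}) treats $Q(x)=|x|^\beta$, $\beta>2$, with equal masses. Although $Q$ is convex, the number of local minimizers lies between $cn$ and $n-1$ for large $n$. Exactly one of them is a ground state when $n$ is large and even, and exactly two when $n$ is large and odd.

Several tools are borrowed. The duality in Section \ref{s2} is Thomson's principle for electrical networks, and the concavity used there is akin to that of Shannon and Hagelbarger \cite{SH}. In Section \ref{s3} we extend the potential to the plane as in \cite{We,CS}, and we adapt Nehari's proof of his inequality for non-overlapping domains \cite{Ne}. Planar potentials and degree arguments have recently been used to count the equilibria of one test particle on a line in the field of fixed charges \cite{Ol,Du}. The sampling argument of Section \ref{s5} goes back to Alexander \cite{Al}.

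\section{Generalized repulsion}\label{s2}

In this section $\Sigma$ is a closed interval, bounded or not, and $Q\in C^2(\Sigma)$. The function $V$ is even, of class $C^1$ on $\R$ and $C^2$ on $(0,\infty)$, and satisfies
\begin{enumerate}
\item[$(H)$] $V''>0$ on $(0,\infty)$, and $1/V''$ is strictly concave there and tends to $0$ at $0$.
\end{enumerate}
This holds for $V(x)=|x|^k$, $1<k<2$. It implies that $V'$ is increasing and that $V'(t)/t\to\infty$ as $t\to0$. Put $q=Q''/2$, $w=V''$ and $M=\sum m_i$. To a configuration $x_1\le\dots\le x_n$ in $\Sigma$ we attach the function
\[
F(t)=\tfrac12Q'(t)-\sum_jm_jV'(t-x_j),\qquad\text{so that}\quad \partial_iE=2m_iF(x_i).
\]
The finite endpoints of $\Sigma$ are called {\it walls}. A particle is {\it free} if it is not on a wall, and wells are taken in the interior of $\Sigma$. If the free particles are distinct, half the Hessian of $E$ in the free coordinates is
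\begin{equation}\label{H}
H_x(v)=\sum_im_iq(x_i)v_i^2-\sum_{i<j}m_im_jw(x_j-x_i)(v_i-v_j)^2 .
\end{equation}
Here $v_i=0$ for particles on a wall, and pairs of such particles are omitted.

\begin{definition}
A configuration is an {\rm equilibrium} if its free particles are distinct and satisfy $F(x_i)=0$. An equilibrium is {\rm stable} if $H_x\ge0$.
\end{definition}

At a stable equilibrium each free particle satisfies $q(x_i)\ge\sum_{j\ne i}m_jw(x_i-x_j)>0$, so it lies in a well. The {\it filling} of $x$ is the list of the numbers of particles in each well and on each wall.

\begin{lemma}\label{coll}
1) For every compact interval $J\subset\Sigma$ there is $\varepsilon>0$, depending on $J$, $Q$, $V$ and the masses, such that $F(x_{i+1})<F(x_i)$ whenever $x_i,x_{i+1}\in J$ and $0<x_{i+1}-x_i\le\varepsilon$.

2) Every local minimizer of $E$ among ordered configurations is a stable equilibrium.
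\end{lemma}

\begin{proof}
1) Let $t=x_{i+1}-x_i$. Since $V'$ is increasing, $F(x_{i+1})-F(x_i)\le t\max_Jq-m_iV'(t)$, which is negative for small $t$.

2) Let $x_a=\dots=x_b$ be a maximal group of free particles at the same point. Translating the group gives $F(x_b)=0$. If $a<b$, move $x_b$ alone to $x_b+t$. The derivative of the energy in $t$ is
\[
2m_b\bigl(F(x_b+t)+m_bV'(t)\bigr)\le2m_b\bigl(Ct-m_aV'(t)\bigr),
\]
which is negative for small $t>0$. Hence $a=b$, and the second order condition gives $H_x\ge0$.
\end{proof}

\begin{theorem}\label{count}
Assume $(H)$, and assume that $1/Q''$ is convex on each well. Then there is at most one stable equilibrium with a given filling. In particular there is at most one local minimizer with a given filling.
\end{theorem}

\begin{proof}
Fix a filling, and let $\mathcal F$ be the set of ordered configurations with this filling whose free particles are distinct. Each label is assigned to a definite well or wall, so $\mathcal F$ is convex.

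\medskip
a) {\it The dual form of the Hessian.}
Let $P$ be the set of pairs $i<j$ containing a free particle. Let $\partial$ send a vector $v$ of free coordinates to $(v_i-v_j)_{ij\in P}$. For $x\in\mathcal F$ the diagonal matrices
\[
A={\rm diag}\bigl(m_iq(x_i)\bigr),\qquad B={\rm diag}\bigl(m_im_jw(x_j-x_i)\bigr)
\]
are positive, and $H_x=A-\partial^TB\partial$. Thus $H_x\ge0$ if and only if $\|B^{1/2}\partial A^{-1/2}\|\le1$. A matrix and its transpose have the same norm. Therefore $H_x\ge0$ if and only if, for every $f\in\R^P$,
\[
\Gamma_f(x):=\sum_{ij\in P}\frac{f_{ij}^2}{m_im_j\,w(x_j-x_i)}-\sum_{i\ \rm free}\frac{(\partial^Tf)_i^2}{m_i\,q(x_i)}\ \ge\ 0 .
\]
By the hypotheses each $\Gamma_f$ is concave on $\mathcal F$. Hence $\{x\in\mathcal F:H_x\ge0\}$ is convex.

\medskip
b) {\it Uniqueness.}
Let $x\ne y$ be stable equilibria in $\mathcal F$. Put $d=y-x$ and $\varphi(t)=E(x+td)$. By a), $\varphi''\ge0$ on $[0,1]$. Since $\varphi'(0)=\varphi'(1)=0$, we get $\varphi''\equiv0$. At the midpoint $z=(x+y)/2$ we thus have $H_z\ge0$ and $H_z(d)=0$, so $d$ lies in the kernel of $H_z$.

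Take the matrices $A$ and $B$ at $z$, and put $f=B\partial d$. Then $\partial^Tf=Ad$, and so $\Gamma_f(z)=-H_z(d)=0$. If $d_i\ne d_j$ for some $ij\in P$, then $f_{ij}\ne0$, and $\Gamma_f$ is strictly concave along the segment $[x,y]$ by $(H)$. It is nonnegative at both ends, so $\Gamma_f(z)>0$, a contradiction. Hence $\partial d=0$. But then $H_z(d)=\sum m_iq(z_i)d_i^2>0$, again a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Assume $(H)$. The number of stable equilibria is at most
\begin{enumerate}
\item $\binom{n+p-1}{p-1}$, if $\Sigma=\R$ and $Q$ is a polynomial of degree $2p$, with positive leading coefficient, such that all zeros of $Q''$ are real;
\item $n-1$, if $\Sigma=\R$ and $Q(x)=|x|^\beta$ with $\beta>2$;
\item $n+1$, if $\Sigma=[\omega,\infty)$ and $Q(x)=x^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $\log Q''$ is concave on every well, so $1/Q''$ is convex there. In case 1, consecutive wells are separated by at least two zeros of $Q''$, counted with multiplicity, so there are at most $p$ wells. In case 2 the wells are the two open half-lines. Both are occupied, because summing the equilibrium equations gives $\sum m_iQ'(x_i)=0$. In case 3 there is one well and one wall.
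\end{proof}

\begin{example}\label{ex1}\rm
The first bound is attained. Suppose that $Q'$ has $2p-1$ simple real zeros. There are then $p$ wells, each containing one local minimum of $Q$. In each well take a compact interval around this minimum. If $M$ is small, $F$ has the sign of $Q'$ at the endpoints of these intervals, for every configuration contained in their union. Minimize $E$ over the ordered configurations with a prescribed number of particles in each interval. Particles at an endpoint could be moved inwards with a decrease of energy, so there are none. Thus every filling carries a local minimizer.
\end{example}

\begin{example}\rm
The hypothesis on $1/Q''$ cannot be dropped, even for strictly convex $Q$. Take $Q(x)=x^4+\lambda x^2$ with $\lambda>0$, which has a single well, and three unit masses with $V(x)=|x|^k$. The ground states stay bounded as $\lambda\to0$. A symmetric one would have $x_2=0$ and $H_x(0,1,0)=\lambda-2w(x_3)$, which is negative for small $\lambda$. So there are then at least two ground states with the same filling.
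\end{example}

\section{Determination of the Morse index}\label{s3}

From now on $\Sigma=\R$ and $V(x)=|x|^k$ with $1<k<2$. We write $s=2-k\in(0,1)$ and $\kappa=k(k-1)$, so that $w(x)=\kappa|x|^{-s}$. For an equilibrium $x$, let $\iota(x)$ be the number of nonpositive eigenvalues of $H_x$, that is, the Morse index plus the nullity.

\begin{theorem}\label{index}
Let $x$ be an equilibrium of $n$ particles with arbitrary positive masses.
\begin{enumerate}
\item If $Q$ is a polynomial of degree $2p$ with positive leading coefficient, then $\iota(x)\le p-1$.
\item If $Q(x)=|x|^\beta$ with $\beta>2$, then $\iota(x)\le1$.
\item If $Q$ is real analytic near a compact interval $J$ containing the particles, then $\iota(x)$ is bounded by a constant that depends only on $k$, $Q$, $J$ and the total mass $M$.
\end{enumerate}
\end{theorem}

The proof takes place in the plane of points $z=(\xi,\eta)$, with the particles on the axis $\eta=0$. We use the operator
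\[
Lf=f_{\xi\xi}+f_{\eta\eta}+\frac s\eta f_\eta=|\eta|^{-s}\,{\rm div}\bigl(|\eta|^s\nabla f\bigr),
\]
acting on functions even in $\eta$. The function $w(z)=\kappa|z|^{-s}$ satisfies $Lw=0$ away from $0$. Computing its flux through a circle gives
\begin{equation}\label{fund}
-{\rm div}\bigl(|\eta|^s\nabla w\bigr)=c_0\delta_0,\qquad c_0=\kappa s\int_0^{2\pi}|\sin\theta|^s\,d\theta .
\end{equation}

Let $D$ be a closed filled ellipse, symmetric about the axis, with the particles in its interior. Let $N\subset D$ be a closed set containing $\partial D$. Let $\tilde q$ be continuous on $D$, even in $\eta$ and equal to $q$ on the axis. Suppose that $\tilde q$ is smooth with $L\tilde q=0$ on $D\setminus N$. Define
\[
\Phi(z)=\tilde q(z)-\sum_jm_jw(z-x_j),
\]
a continuous function from $D$ to $[-\infty,\infty)$. Let $\Omega_i$ be the component of $\{z\in D:\Phi(z)<0\}$ containing $x_i$. It is symmetric about the axis. We shall need the condition
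\begin{enumerate}
\item[$(MP)$] Every component of $\{z\in D:\Phi(z)>0\}$ meets $\partial D$.
\end{enumerate}
This condition holds when $N=\partial D$. Indeed, suppose that a component does not meet $\partial D$. Then $\Phi$ vanishes on its boundary, and $f=\Phi+\varepsilon\xi^2$ has a local maximum inside it for small $\varepsilon>0$. There $Lf\le0$; on the axis this follows from $Lf=f_{\xi\xi}+(1+s)f_{\eta\eta}$. But $Lf=2\varepsilon$.

\begin{proposition}\label{key}
Let $x$ be an equilibrium, and assume $(MP)$. Then $\Omega_1,\dots,\Omega_n$ are pairwise disjoint, and
\[
\iota(x)\le\#\{i:\Omega_i\cap N\ne\emptyset\}.
\]
\end{proposition}

\begin{proof}
a) {\it The domains are disjoint.}
On the axis $\Phi=F'$, and $F$ vanishes at each particle. So $\Phi$ has integral zero on $(x_i,x_{i+1})$. It tends to $-\infty$ at both ends, hence $\Phi(t_i)>0$ at some point $t_i$ of this interval.

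Suppose that $\Omega_i=\Omega_j$ with $i<j$. Join $x_i$ to $x_j$ by a path in $\Omega_i$, replace $\eta$ by $|\eta|$ along it, and add its mirror image. We get a closed curve in $\{\Phi<0\}$ with winding number $\pm1$ about $t_i$. The winding number is constant on the component of $\{\Phi>0\}$ containing $t_i$. It is zero at the points of $\partial D$ that are not on the curve. So this component does not meet $\partial D$, contrary to $(MP)$.

\medskip
b) {\it The Hessian as a Dirichlet integral.}
Let $I=\{i:\Omega_i\cap N=\emptyset\}$, and let $v\ne0$ be a vector with $v_j=0$ for $j\notin I$. It suffices to show that $H_x(v)>0$. Put
\[
g(z)=\sum_jm_jv_jw(z-x_j).
\]
For $i\in I$ the set $\Omega_i$ is open in the plane and, by a), contains no other particle. Hence
\[
h_i:=g+v_i\Phi=v_i\tilde q+\sum_{j\ne i}m_j(v_j-v_i)w(\cdot-x_j)
\]
is a smooth solution of $Lh_i=0$ in $\Omega_i$. Comparing with \eqref{H}, we find
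\begin{equation}\label{hi}
\sum_{i\in I}m_iv_ih_i(x_i)=H_x(v).
\end{equation}

For $\varepsilon>0$ let $\psi_i=\min(\Phi+\varepsilon,0)$ on $\Omega_i$, and $\psi_i=0$ elsewhere. The support of $\psi_i$ is a compact subset of $\Omega_i$. Define
\[
h=g+\sum_{i\in I}v_i\psi_i .
\]
Where $\psi_i<0$ we have $h=h_i+\varepsilon v_i$. So the poles cancel, $h$ is Lipschitz on the plane, and $h=g$ outside $D$.

The functions $|\eta|^s|\nabla g|$ and $|\eta|^s|\nabla\psi_i|$ are $O(|z-x_j|^{-1})$ near each particle $x_j$, hence locally integrable. At infinity $g=O(|z|^{-s})$ and $\nabla g=O(|z|^{-s-1})$, so Green's formula has no boundary term there. By \eqref{fund} and \eqref{hi},
\[
\int_{\R^2}|\eta|^s\nabla g\cdot\nabla h=c_0\sum_{i\in I}m_iv_ih(x_i)=c_0\Bigl(H_x(v)+\varepsilon\sum_im_iv_i^2\Bigr).
\]
On the other hand, $\nabla\psi_i=0$ almost everywhere outside $\{\psi_i<0\}$, and $Lh_i=0$ in $\Omega_i$. Thus
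\[
\int_{\R^2}|\eta|^s\nabla\psi_i\cdot\nabla h=\int_{\Omega_i}|\eta|^s\nabla\psi_i\cdot\nabla h_i=0 .
\]
Multiplying by $v_i$ and adding, we obtain
\[
c_0\Bigl(H_x(v)+\varepsilon\sum_im_iv_i^2\Bigr)=\int_{\R^2}|\eta|^s|\nabla h|^2\ \ge\ \int_{\R^2\setminus D}|\eta|^s|\nabla g|^2 .
\]
The last integral does not depend on $\varepsilon$. It is positive, since $g$ is real analytic away from the particles and has a pole. Letting $\varepsilon\to0$ gives $H_x(v)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{index}]
In polar coordinates, $r^\gamma u(\theta)$ is annihilated by $L$ if and only if
\begin{equation}\label{ode}
\bigl(\sin^s\theta\;u'\bigr)'+\gamma(\gamma+s)\sin^s\theta\;u=0,\qquad0<\theta<\pi .
\end{equation}

1) {\it Polynomials.} Set
\begin{equation}\label{ext}
\tilde q(\xi,\eta)=\sum_{j\ge0}\frac{(-1)^j\,q^{(2j)}(\xi)\,\eta^{2j}}{\prod_{l=1}^j2l\,(2l-1+s)} .
\end{equation}
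This is a polynomial of degree $\gamma=2p-2$, and $L\tilde q=0$. Its leading homogeneous part is $r^\gamma u(\theta)$, where $u$ is a polynomial in $\cos\theta$ of degree at most $\gamma$ and $u(0)=u(\pi)>0$. The zeros of $u$ in $(0,\pi)$ are simple by \eqref{ode}, and there are at most $2p-2$ of them.

Take for $D$ the disc of radius $R$, and $N=\partial D$. As $R\to\infty$, the function $R^{-\gamma}\Phi(R\cos\theta,R\sin\theta)$ tends to $u$ in $C^1[0,\pi]$. For large $R$, therefore, $\Phi$ is negative on at most $p-1$ arcs of the upper half circle. Each $\Omega_i$ that meets $N$ contains one of these arcs, and the $\Omega_i$ are disjoint. Proposition \ref{key} gives $\iota(x)\le p-1$.

\medskip
2) {\it Powers.} Here $q(\xi)=c|\xi|^\gamma$ with $\gamma=\beta-2>0$ and $c>0$. The function
\[
u(\theta)={}_2F_1\Bigl(-\gamma,\gamma+s;\tfrac{1+s}2;\sin^2\tfrac\theta2\Bigr)
\]
is even and analytic on $(-\pi,\pi)$, solves \eqref{ode}, and has $u(0)=1$. Let $\theta_0$ be its first zero in $(0,\pi/2]$, or $\theta_0=\pi/2$ if there is none. By \eqref{ode}, $u'<0$ on $(0,\theta_0]$.

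Put $\tilde q=cr^\gamma u(\theta)$ for $|\theta|\le\theta_0$. Extend it evenly in $\xi$, and by zero to the rest of the plane. It is continuous, and it solves $L\tilde q=0$ in the union $S$ of the two open sectors. Let $D$ be a large disc and $N=\partial D\cup(D\setminus S)$. We check that $(MP)$ holds and that $N\cap\{\Phi<0\}$ is connected.

Suppose first that $u(\theta_0)=0$. Then $\Phi<0$ on the connected set $D\setminus S$. So $\{\Phi>0\}\subset S$, and $(MP)$ follows as before. On $\partial D\cap S$ we use the $C^1$ convergence to $cu$, as in 1), and the inequality $u'(\theta_0)<0$. They show that $\Phi$ is negative there only on arcs adjacent to $D\setminus S$. Hence $N\cap\{\Phi<0\}$ is connected.

Suppose now that $\theta_0=\pi/2$ and $u(\theta_0)>0$. Then $\Phi>0$ on $\partial D$, and $D\setminus S$ lies on the line $\xi=0$. On this line $\Phi$ is increasing in $|\eta|$ and negative at the origin, so $N\cap\{\Phi<0\}$ is a segment. For $\eta\ne0$,
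\[
\partial_\xi\tilde q(0^+,\eta)=-\partial_\xi\tilde q(0^-,\eta)=-c|\eta|^{\gamma-1}u'(\pi/2)>0 .
\]
So $\Phi+\varepsilon\xi^2$ has no local maximum at $(0,\eta)$, and the proof of $(MP)$ again applies.

In both cases at most one $\Omega_i$ meets $N$, and $\iota(x)\le1$.

\medskip
3) {\it Analytic potentials.} We may assume that $J$ is not a point. Let $q$ be holomorphic inside an ellipse $\mathcal E$ whose foci are the endpoints of $J$. The formula
\[
\tilde q(\xi,\eta)=\int_0^\pi q(\xi+i\eta\cos\phi)\sin^{s-1}\phi\,d\phi\Big/\int_0^\pi\sin^{s-1}\phi\,d\phi
\]
defines a real analytic function inside $\mathcal E$. Near the axis it agrees with \eqref{ext}, so $L\tilde q=0$.

Suppose that $\iota\to\infty$ along a sequence of equilibria in $J$ with total mass $M$. Passing to a subsequence, the measures $\sum m_j\delta_{x_j}$ converge weakly to a measure $\mu$ of mass $M$. By \eqref{fund}, the function $\Phi_\mu=\tilde q-\int w(\cdot-t)\mu(dt)$ has weighted flux $c_0M\ne0$ through curves surrounding $J$. Hence it does not vanish identically on some confocal ellipse $\partial D$ inside $\mathcal E$.

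As functions of the angular parameter on $\partial D$, the functions $\Phi$ extend holomorphically to a fixed strip and converge there uniformly to $\Phi_\mu$. By Hurwitz's theorem their number of zeros on $\partial D$ is eventually bounded. So is the number of arcs on which they are negative. This contradicts Proposition \ref{key} with $N=\partial D$.
\end{proof}

\section{Number of equilibria}\label{s4}

We use the following standard fact. Let $\mathcal C$ be a compact convex polytope with an interior point $x^0$. Suppose that a continuous vector field on $\mathcal C$ has a positive outward normal component on every closed facet. Then it has Brouwer degree $1$, because the linear homotopy to $x-x^0$ has no zero on $\partial\mathcal C$.

\begin{example}\rm
The bound in Theorem \ref{index}(1) is attained for every $n\ge p-1$. Let $Q'$ have $2p-1$ simple real zeros. Take a small interval $J_0$ around the leftmost local minimum of $Q$, and small intervals $J_1,\dots,J_{p-1}$, on which $Q''<0$, around its local maxima. Let $M$ be so small that $F$ has the sign of $Q'$ at all their endpoints.

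Let $\mathcal C$ be the set of configurations with the first $n-p+1$ particles in $J_0$, at mutual distances at least $\varepsilon$, and with one particle in each other interval. Consider the field with components $F(x_i)$ for the particles in $J_0$ and $-F(x_i)$ for the others. For small $\varepsilon$ it points outwards, by Lemma \ref{coll}. It therefore has a zero, which is an equilibrium. By \eqref{H}, $H_x$ is negative definite on the last $p-1$ coordinates.
\end{example}

\begin{theorem}\label{all}
Let the masses be arbitrary positive numbers.
\begin{enumerate}
\item If $Q$ is a quartic polynomial with positive leading coefficient and $Q''$ has real zeros, there are at most $2n+1$ equilibria. If $Q$ has two local minima and $M$ is small enough, there are exactly $2n+1$.
\item If $Q(x)=|x|^\beta$ with $\beta>2$, there are at most $2n-3$ equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
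Let $N_s$ be the number of stable equilibria and $N_u$ the number of the others. By Corollary \ref{cor}, $N_s\le n+1$ in case 1 and $N_s\le n-1$ in case 2. By Theorem \ref{index}, $\iota\le1$ in both cases.

\medskip
a) {\it Local degrees.}
An unstable equilibrium has one negative eigenvalue and no zero eigenvalue. It is therefore isolated, and $\nabla E$ has local degree $-1$ there. In particular every degenerate equilibrium is stable.

At a stable equilibrium the particles lie in wells, so $E$ is real analytic nearby. The Hessian is positive definite on some coordinate hyperplane. Minimizing locally over these $n-1$ coordinates leaves an analytic function $e(t)$ of the remaining one, whose critical points correspond to the nearby equilibria. If $e$ were constant we would get a curve of equilibria. They would be degenerate, hence stable, which is impossible since $N_s<\infty$. So the equilibrium is isolated. The local degree of $\nabla E$ equals that of $e'$. It is at most $1$, and it equals $1$ at a local minimizer.

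\medskip
b) {\it Total degree.}
Choose $R$ such that
\begin{equation}\label{R}
\tfrac12\,{\rm sign}(t)\,Q'(t)>MV'(2|t|)\qquad\text{for }|t|\ge R .
\end{equation}
If $|x_i|=\max_j|x_j|\ge R$, then $x_iF(x_i)>0$. Let
\[
\mathcal C=\{x:\ -R\le x_1,\ \ x_n\le R,\ \ x_{i+1}-x_i\ge\varepsilon\text{ for all }i\}.
\]
For small $\varepsilon$, Lemma \ref{coll} shows that all equilibria lie in the interior of $\mathcal C$ and that the field $(F(x_i))_i$ points outwards on $\partial\mathcal C$. So the equilibria are finite in number, and this field has degree $1$. The same holds for $\nabla E=(2m_iF(x_i))_i$.

Adding the local degrees gives $1\le N_s-N_u$. Hence $N_s+N_u\le2N_s-1$, which proves both bounds. In the situation of Example \ref{ex1} with $p=2$, there are $n+1$ stable equilibria and all are local minimizers. Then $1=N_s-N_u$, so $N_u=n$.
\end{proof}

\section{Generalized Ullman potential}\label{s5}

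Let $Q(x)=|x|^\beta$ with $\beta>2$, and let all the masses be equal. Changing their common value amounts to a dilation of the configuration and a rescaling of the energy. The results below therefore apply to the minimizers of the function $K_n$ in \cite[Section 7]{Bo}, which corresponds to $m_i=1/(n-1)$.

\begin{theorem}\label{ullman}
Let $1<k<2$ and $\beta>2$. There exist $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$.
\begin{enumerate}
\item For each integer $a$ with $|a-n/2|\le\delta n$, there is exactly one local minimizer with $a$ negative particles. The total number of local minimizers is at most $n-1$.
\item If $n$ is even, the ground state is unique, hence symmetric. If $n$ is odd, there are exactly two ground states, which are mirror images of each other.
\end{enumerate}
\end{theorem}

We take $m_i=1/n$. Then $E(x)=E(\mu_x)$, where $\mu_x=\frac1n\sum\delta_{x_i}$ and
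\[
E(\mu)=\int Q\,d\mu-\iint V(t-t')\,\mu(dt)\mu(dt').
\]
We recall two standard facts (see \cite[Section 1.1]{CSW} for the first). The functional $E$ has a unique minimizer $\mu^*$ among probability measures. This measure is even, and its support lies in the compact set $K$ where
\[
U^*=\tfrac12Q-V*\mu^*
\]
attains its minimum. Next, for a compactly supported signed measure $\sigma$ of total mass zero,
\[
\|\sigma\|^2:=-\iint V(t-t')\,\sigma(dt)\sigma(dt')=c_k\int_\R|\hat\sigma(\tau)|^2\,|\tau|^{-1-k}\,d\tau,\qquad c_k>0 .
\]
In particular $|\int\chi\,d\sigma|\le C_\chi\|\sigma\|$ for $\chi\in C_c^\infty(\R)$.

The proof of the theorem needs the shape of $K$.

\begin{lemma}\label{supp}
There are $0<A<B$ such that $K={\rm supp}\,\mu^*=[-B,-A]\cup[A,B]$.
\end{lemma}

\begin{proof}
Put $W=w*\mu^*$. At a point of $K$ the second differences of $U^*$ are nonnegative. Those of $V$ are nonnegative everywhere, so Fatou's lemma gives $W\le q$ on $K$. Hence $0\notin K$, and $\mu^*$ has no atoms.

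Suppose that $0<a<b$ belong to $K$ and that $\mu^*((a,b))=0$. By the Cauchy--Schwarz inequality,
\[
\frac1{W(t)}=\min\Bigl\{\int\frac{f(t')^2}{w(t-t')}\,\mu^*(dt'):\ \int f\,d\mu^*=1\Bigr\},\qquad t\in[a,b].
\]
So $1/W$ is concave on $[a,b]$, while $1/q$ is strictly convex. The difference $1/W-1/q$ is nonnegative at $a$ and $b$, hence positive in between. Thus $(U^*)''=q-W>0$ on $(a,b)$. But $U^*$ is $C^1$, and its derivative vanishes at $a$ and $b$, a contradiction.

Therefore the support has no gap in $(0,\infty)$, and $K$ has no point outside the support.
\end{proof}

\begin{remark}\rm
The lemma is only a tool here. A splitting of this kind was observed numerically for related energies in \cite{GCO}. It shows that the density on a full interval proposed in \cite[Proposition 5.2(2)]{Bo} cannot be the equilibrium density when $\beta>2$; we make no use of that formula.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ullman}]
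a) {\it Localization.}
Let $n\to\infty$ along a sequence. Let $x$ be either a ground state, or a minimizer of $E$ under the constraint $x_a\le0\le x_{a+1}$, where $a/n\to1/2$. We claim that
\begin{equation}\label{loc}
\mu_x\to\mu^*\ \text{weakly},\qquad\max_i{\rm dist}(x_i,K)\to0 .
\end{equation}
Since the masses are equal, each particle may be moved freely in its half-line, with a relabelling if necessary. The particle farthest from the origin therefore satisfies $F(x_i)=0$, and \eqref{R} with $M=1$ gives $|x_i|<R$. There are admissible configurations in $K$ whose empirical measures tend to $\mu^*$, and $E$ is weakly continuous on measures carried by a fixed compact set. So every limit point of $\mu_x$ minimizes $E$, and $\mu_x\to\mu^*$.

It follows that $U_x=\frac12Q-V*\mu_x$ tends to $U^*$ locally uniformly. Move $x_i$ to the point $t=\pm A$ of its half-line. This cannot lower the energy, so
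\[
U_x(x_i)\le U_x(t)+\tfrac1nV(t-x_i).
\]
Hence $\max_iU^*(x_i)\to\min U^*$, which proves \eqref{loc}.

\medskip
b) {\it Local minimizers.}
Since $0\notin K$, step a) yields $\delta$ and $n_0$ such that, for $n\ge n_0$ and $|a-n/2|\le\delta n$, a constrained minimizer has no particle at $0$. It is then a local minimizer of $E$ with $a$ negative particles. Theorem \ref{count} and Corollary \ref{cor} complete the proof of assertion 1.

\medskip
c) {\it Ground states are balanced.}
A ground state is stable, so it has no particle at $0$. Let $d$ be the number of its positive particles minus the number of its negative ones. We show that $|d|\le1$ for large $n$. Otherwise, after a reflection, $d\ge2$ along a sequence of ground states with $n\to\infty$.

Let $\check\mu_x$ be the mirror image of $\mu_x$. Choose an odd $\chi\in C_c^\infty(\R)$ equal to $1$ near $[A,B]$. By \eqref{loc}, $\int\chi\,d(\mu_x-\check\mu_x)=2d/n$ for large $n$. Hence $\|\mu_x-\check\mu_x\|\ge c/n$ for some $c>0$.

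Let $d'\in\{0,1\}$ have the parity of $n$, which is that of $d$. Put
\[
\theta=\tfrac12(1+d'/d)\in[\tfrac12,\tfrac23],\qquad\nu=\theta\mu_x+(1-\theta)\check\mu_x .
\]
Since $E$ is quadratic and invariant under reflection,
\begin{equation}\label{gain}
E(\nu)=E(x)-\theta(1-\theta)\|\mu_x-\check\mu_x\|^2\le E(x)-\frac{2c^2}{9n^2}.
\end{equation}

The measure $\nu$ gives the two half-lines the masses $(n\pm d')/(2n)$, which are multiples of $1/n$. Cut $\nu$ from left to right into pieces $\nu_1,\dots,\nu_n$ of mass $1/n$, dividing atoms when necessary. No piece charges both half-lines. The diameters $\ell_i$ of their supports satisfy $\sum\ell_i\le2R$.

Moreover $\max_i\ell_i\to0$. Otherwise, by \eqref{loc}, some fixed open subinterval of $K$ would have $\nu$-mass at most $1/n$ along a subsequence. This is impossible, because $\nu\to\mu^*$ and $K={\rm supp}\,\mu^*$. As $k>1$, it follows that $\sum\ell_i^k\to0$.

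Choose independent random points $y_i$ with laws $n\nu_i$, and let $y_i'$ be independent copies. Then
\[
\mathbb E\,E(y)=E(\nu)+\frac1{n^2}\sum_i\mathbb E\,|y_i-y_i'|^k\le E(\nu)+o(n^{-2}).
\]
By \eqref{gain}, some configuration $y$ has $E(y)<E(x)$ when $n$ is large. This is a contradiction.

\medskip
d) {\it Conclusion.}
Increase $n_0$ so that c) applies. For even $n$ every ground state has $d=0$, and Theorem \ref{count} shows that there is only one. For odd $n$ we have $d=\pm1$. Reflection exchanges the two values, and each carries at most one ground state by Theorem \ref{count}.
\end{proof}

\begin{remark}\rm
We do not know whether Theorem \ref{ullman}(2) holds for every $n\ge2$. Our counting and index theorems do not settle the potentials $|x|^\beta$ with $k<\beta<2$, nor the range $k\le1$. For polynomials of degree $2p\ge6$ we have bounded the index of every equilibrium, but we have counted only the stable ones, and only under the hypothesis of Theorem \ref{count}.
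\end{remark}

\begin{thebibliography}{99}
\bibitem{Ag} S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, Harmonically confined particles with long-range repulsive interactions, Phys. Rev. Lett. 123 (2019), 100603.
\bibitem{AF} A. Albouy, Y. Fu, Euler configurations and quasi-polynomial systems, Regul. Chaotic Dyn. 12 (2007), 39--55.
\bibitem{Al} R. Alexander, On the sum of distances between $n$ points on a sphere, Acta Math. Acad. Sci. Hungar. 23 (1972), 443--448.
\bibitem{Bo} M. Bouali, Statistical density of particles in one dimensional interaction and Jellium Model, arXiv preprint, February 2025.
\bibitem{CS} L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007), 1245--1260.
\bibitem{CCH} J. A. Carrillo, M. Chipot, Y. Huang, On global minimizers of repulsive-attractive power-law interaction energies, arXiv:1403.7420.
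\bibitem{CSW} D. Chafa\"{\i}, E. B. Saff, R. S. Womersley, Threshold condensation to singular support for a Riesz equilibrium problem, arXiv:2206.04956.
\bibitem{Du} X. Duan, Critical points of line restrictions of signed point-charge potentials, arXiv:2608.28376.
\bibitem{GCO} T. S. Gutleb, J. A. Carrillo, S. Olver, Computing equilibrium measures with power law kernels, arXiv:2011.00045.
\bibitem{Ke} J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, Harmonically confined long-ranged interacting gas in the presence of a hard wall, arXiv:2107.00524.
\bibitem{Mo} F. R. Moulton, The straight line solutions of the problem of $n$ bodies, Ann. of Math. 12 (1910), 1--17.
\bibitem{Ne} Z. Nehari, Some inequalities in the theory of functions, Trans. Amer. Math. Soc. 75 (1953), 256--286.
\bibitem{Ol} G. Oliveira, Critical points of point charge potentials along lines, arXiv:2609.00336.
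\bibitem{SH} C. E. Shannon, D. W. Hagelbarger, Concavity of resistance functions, J. Appl. Phys. 27 (1956), 42--43.
\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{We} A. Weinstein, Generalized axially symmetric potential theory, Bull. Amer. Math. Soc. 59 (1953), 20--38.
\end{thebibliography}

\end{document}
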